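# Relabeling Algorithm and Tight Regret Exponents for Contextual Bandit Ranking with Distribution-Specific Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for efficiently trained neural networks usually hold under a prescribed input distribution. A contextual multi-armed bandit (CMAB) does not supply that distribution, because it collects rewards only from the arms it prefers. We determine the resulting regret exponents for top-$K$ ranking with i.i.d. rounds, bounded realizable rewards and a fixed number of arms.

Suppose a regression learner has excess squared error $d\sigma^2/n$ on $n$ unselected contexts with arbitrary labels bounded by $\sigma$. We turn it into a bandit algorithm with regret $O(d^{3/8}T^{5/8})$. If one-way functions secure against polynomial-size circuits exist, no polynomial-time algorithm improves the exponent $5/8$ in the worst case over reward classes and possibly improper learners.

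We prove three further results that are optimal in the same sense, up to factors $T^\varepsilon$. If the learner matches the best fit only up to a constant factor, the exponent is $2/3$. If it matches the best fit and tolerates reweighting of the contexts by a factor $\Lambda$, the regret is $\sqrt{dT}+d^{3/8}T^{5/8}\Lambda^{-1/4}$. Without such tolerance, excess error $(d\sigma^2/n)^\beta$ with $1/3\le\beta\le1$ gives the exponent $5/(5+3\beta)$.

**Keywords:** Contextual Bandit, Regret, Ranking, Selection Bias, Distribution-Specific Learning, Boosting, Computational Lower Bound

## 1. Introduction

A system that filters information learns only about the items it shows. The better it filters, the less its training data resemble the stream of candidates. This matters when rewards are modeled by neural networks, since efficient training procedures are typically analyzed under Gaussian or similarly regular inputs [DGK+20], [CKM21], [DLS22]. Gaussian candidates are no longer Gaussian after a ranking policy has selected among them.

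Rawson and Freeman's analysis of Deep UCB [RF21] raises this issue. Its statistical input is one error bound, taken from [GKKW02], for a network trained on i.i.d. draws from the context distribution. Their regret theorem covers *Weak CMAB* problems, in which one arm is best at every context. When the best arm varies, a policy with low regret must train each arm on a distorted distribution. We ask what a guarantee under the undistorted distribution is then worth.

In this work, we give a reduction, RelabelCB, and matching computational lower bounds. For a learner with parametric error rate, the answer is
$$
\sqrt{dT}\;+\;\frac{d^{3/8}T^{5/8}}{\Lambda^{1/4}}\;+\;\Big(\frac{\eta\,dT^2}{\Lambda}\Big)^{1/3}.
$$
Here $\Lambda$ is the amount of reweighting the learner tolerates, and $1+\eta\le2$ is its approximation factor on labels outside the model (Definition 1). The upper bound assumes i.i.d. rounds, bounded realizable rewards and a fixed number of arms. The lower bound is a worst-case statement, holds up to $T^\varepsilon$, and assumes one-way functions secure against circuits. Thus a general efficient reduction can reach $\sqrt{dT}$ only if the learner tolerates reweighting by about $\sqrt{T/d}$.

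Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 presents the algorithm. Section 5 compares the rates and describes the hard examples. Section 6 states the theorems, and Section 7 concludes. The proofs are in the Appendix.

## 2. Previous Work

The simplest way to use a supervised learner in a CMAB is to train it on uniformly explored rounds and act greedily otherwise, as in Epoch-Greedy [LZ07]. This needs a guarantee under only one distribution, and gives regret $T^{2/3}$ at the parametric rate.

Inverse gap weighting [AL99] does better. SquareCB [FR20] obtains $\sqrt T$ regret from an online regression oracle, and FALCON [SX22] obtains it from an offline one. Qin and Zhang give a general offline framework [QZ26a] and an optimal online reduction for combinatorial semi-bandits [QZ26b]. These reductions require accuracy on the data that the policy generates. Our policy and its analysis by phases follow FALCON. The training procedure is where we differ.

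Changing labels while keeping the input distribution fixed is the idea behind the distribution-specific agnostic boosters of Kalai and Kanade [KK09] and Feldman [Fel10]. We combine it with Frank–Wolfe steps [FW56] and with labels resembling doubly robust estimates [DLL11]. The gain over uniform exploration comes from centering every call at a preliminary fit.

Cryptographic separations of exploration from prediction are known for reinforcement learning [GMR24], and computational hardness is known for structured bandits [BPDS25]. Our hard problems have two arms. They hide a key in part of the domain, as in work on computational sample complexity [DGR99], [Ser00]. Their learner uses James–Stein shrinkage [JS61] and the regression rule of Forster and Warmuth [FoW02]. To our knowledge, neither a reduction that beats the uniform-exploration exponent from a single-distribution regression guarantee nor the matching lower bounds have appeared before.

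## 3. Contextual Bandits

At round $t$, arm $j\in\{1,\dots,N\}$ has a context $X_{t,j}$ and a reward $Y_{t,j}\in[0,1]$. The vectors $(\mathbf X_t,\mathbf Y_t)$ are i.i.d. over rounds, with arbitrary dependence within a round. We assume
$$\mathbb E[Y_{t,j}\mid \mathbf X_t]=f(X_{t,j})$$
for an unknown $f$ in a class $\mathcal F$ of $[0,1]$-valued functions. A context may include the arm's index, so arms may have separate reward functions.

Let $P$ be the law of $X_{t,J}$ for an independent uniform arm $J$. For a weight $w\ge0$, write $\langle g,h\rangle_w=\int wgh\,dP$ and $\|g\|_w^2=\langle g,g\rangle_w$. We omit the subscript when $w=1$.

### 3.1 Top-$K$ Ranking

The algorithm sees $\mathbf X_t$, chooses a set $S_t$ of $K$ arms, and observes their rewards. Within a round, write $g(S)=\sum_{j\in S}g(X_{t,j})$. The regret is
$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|S|=K}f(S)-f(S_t)\Big).
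$$

### 3.2 Distribution-Specific Learners

Fix $d\ge1$, $\beta\in[1/3,1]$, $\eta\in[0,1]$ and $\Lambda\ge1$. A law $Q$ is a *$\Lambda$-reweighting* of $P$ if $dQ/dP$ is proportional to a function with values in $[1/\Lambda,1]$.

**Definition 1.** A *$(d,\beta,\eta,\Lambda)$-learner* receives a number $\sigma\ge1$ and $n\ge d\sigma^2$ i.i.d. pairs $(X,V)$ with $|V|\le\sigma$. It returns a function $h$, which need not belong to $\mathcal F$. Whenever the law $Q$ of $X$ is a $\Lambda$-reweighting of $P$, it satisfies
$$
\mathbb E\|h-m\|_{L^2(Q)}^2\le(1+\eta)\inf_{g\in\mathcal F}\|g-m\|_{L^2(Q)}^2+\Big(\frac{d\sigma^2}{n}\Big)^{\beta},
\tag{1}
$$
where $m(x)=\mathbb E[V\mid X=x]$. The learner is not told $Q$.

The case $\Lambda=1$ is a guarantee under $P$ alone. The case $\eta=0$ is an ordinary excess risk bound, with $\beta=1$ the parametric rate and $\beta=1/2$ the Rademacher rate.

If $\beta=1$ and $\mathcal F$ is closed under multiplication by constants in $[0,1]$, it suffices to have (1) for $\sigma=1$. The general case follows by dividing the labels by $\sigma$.

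For $T\ge d$, our regret scale is $R=\max\{R_0,R_1,R_2\}$, where
$$
R_0=T\Big(\frac dT\Big)^{\beta/2},\qquad
R_1=\big(d^{3\beta}T^5\Lambda^{1/\beta-3}\big)^{\frac1{5+3\beta}},\qquad
R_2=\Big(\frac{\eta\,d^\beta T^2}{\Lambda}\Big)^{\frac1{2+\beta}}.
\tag{2}
$$
It satisfies $d\le R\le T$.

## 4. Relabeling for CMAB

Each round produces a *record* $(X,Z,ZY)$ for one uniformly chosen arm. The bit $Z$ equals one if we decide to collect that arm's reward. We *keep* every record with $Z=1$, and keep each other record independently with probability $1/\Lambda$. The kept contexts then follow a $\Lambda$-reweighting of $P$, however selective the policy is.

Some kept records have no reward. We first fill these in with a preliminary predictor $g_0$, which passes its error on to the new fit. We then reduce that error by magnifying the observed residuals and taking small steps toward the resulting fits. Below, clip denotes truncation to $[0,1]$.

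**Algorithm 1: Relabel.** The inputs are $g_0$, an integer $L\ge1$, and $M$ kept records.

1. Put $n=\lfloor M/L^3\rfloor$. Form disjoint batches $0,\dots,L-1$ of $nL^2$ records each. Every call to the learner uses $\sigma=L$.
2. Train on batch $0$ with labels $ZY+(1-Z)g_0(X)$. Let $p_1$ be the clipped output.
3. For $k=1,\dots,L-1$, train on batch $k$ with labels
$$V=p_1(X)+\tfrac k4\,Z\,\big(Y-p_k(X)\big).$$
From the output $h$, set $p_{k+1}=\mathrm{clip}\big(\tfrac{k}{k+2}p_k+\tfrac2{k+2}h\big)$.
4. Return $p_L$.

**Algorithm 2: RelabelCB.** Put $n_0=\lceil R\rceil$ and $n_1=\lceil R\Lambda^{1/\beta}\rceil$. With $1/0=\infty$, define
$$
M_r=2^rn_0,\qquad \mu_r=R\sqrt{\frac{N}{KTM_r}},\qquad
L_r=\max\Big\{1,\Big\lfloor\min\big\{(M_r/n_1)^{1/3},\,1/\eta\big\}\Big\rfloor\Big\}.
$$

1. *Phase 0.* For $n_0$ rounds, draw a uniform arm $J$ and show any $K$-set containing it. Train on the pairs $(X_J,Y_J)$ with $\sigma=1$. Let $g_0$ be the clipped output.
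2. *Phase $r=1,2,\dots$.* Repeat the following until $M_r$ records have been kept.
   - Rank the arms by $g_{r-1}$. Let $b$ be the $K$-th largest score, and put $\Delta_j=(b-g_{r-1}(X_j))_+$.
   - Draw a uniform arm $J$. Set $Z=1$ with probability $q_J=\mu_r/(\mu_r+\Delta_J)$, and $Z=0$ otherwise.
   - Take the top $K$ arms. If $Z=1$ and $J$ is not among them, replace the $K$-th arm by $J$. Show the resulting set.
   - Apply the keeping rule to $(X_J,Z,ZY_J)$.

   Then set $g_r=\mathrm{Relabel}(g_0,L_r,\text{the kept records of this phase})$.

The algorithm stops at round $T$. It does not need to know $P$.

## 5. Examples and Results

The results of this paper are mathematical, and we report no experiments. The table gives the exponent of $T$ in the regret.

| Guarantee of the learner | $\beta=1$ | $\beta=1/2$ | $1/3\le\beta\le1$ |
|---|---|---|---|
| Under $P$ only, with constant $\eta>0$ or only for $m\in\mathcal F$ | $2/3$ | $4/5$ | $2/(2+\beta)$ |
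| Under $P$ only, with $\eta=0$ | $5/8$ | $10/13$ | $5/(5+3\beta)$ |
| Under all reweightings [SX22] | $1/2$ | $3/4$ | $1-\beta/2$ |

The upper bound in the first row is classical. Its computational lower bound, and both bounds in the second row, are proved here. Up to a logarithm, $\beta=1/2$ is the sample-size rate quoted in [RF21].

To see where $5/8$ comes from, take $d=\beta=\Lambda=1$ and $\eta=0$, and ignore factors $T^\varepsilon$. One arm always has mean $1/2$. The other has two kinds of context.

- On *key cells* it is clearly worse, but its mean reveals a short key through shifts of size $A=T^{-5/16}$.
- On $D=T^{1/4}$ *table cells* its mean is $1/2\pm a$, where $a=T^{-3/8}$. The signs are generated pseudorandomly from the key.

An efficient bandit algorithm can read the key at a cost of $A^{-2}=T^{5/8}$. Otherwise it must treat the signs as unrelated, at a cost of $\sqrt{DT}=T^{5/8}$.

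A regression learner is better placed. If the labels agree with a comparator on the key cells, it recovers that comparator. If they disagree, it gains about $A^2$ on those cells, and it can afford to lose as much on the table. Shrinking the table averages loses only about $(a^4D\sigma^2/n)^{1/3}$. Since $D=(A/a)^4$, this is at most $A^2+\sigma^2/n$.

## 6. Regret Bounds Analysis

We begin with a regression bound that holds after selection.

**Theorem 1.** *Let i.i.d. records $(X,Z,ZY)$ satisfy $X\sim P$, $Z\in\{0,1\}$, $Y\in[0,1]$ and $\mathbb E[ZY\mid X]=w(X)f(X)$, where $w(X)=\mathbb E[Z\mid X]$ and $f\in\mathcal F$. Let $g_0$ be a fixed $[0,1]$-valued function. Run Algorithm 1 on the kept records with a $(d,\beta,\eta,\Lambda)$-learner. If $n\ge d$ and $\eta L\le1$, then*
$$
\mathbb E\|f-p_L\|_w^2\le\frac{200}{L}\left(\frac{\|f-g_0\|^2}{\Lambda}+\Big(\frac dn\Big)^\beta\right).
$$

For $\beta=\Lambda=1$ and $\eta=0$, this means that $n$ unselected examples and $M\ge n$ selectively labeled records give error $O(d\,n^{-2/3}M^{-1/3})$. That rate drives the regret bound.

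**Theorem 2.** *In the model of Section 3, given a $(d,\beta,\eta,\Lambda)$-learner and $T\ge d$, Algorithm 2 satisfies*
$$
\mathrm{Reg}(T)\le C\min\{\Lambda,N/K\}\sqrt{NK}\;R
$$
*for an absolute constant $C$. It trains the learner $O((T/R)^{1/3}+\log T)$ times.*

Apart from training and evaluating the learner, the algorithm performs polynomially many elementary operations. The next theorem shows that its rate cannot be improved, even by an algorithm designed for the particular class.

**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\beta\in[1/3,1]$, $\varepsilon\in(0,1)$ and $c\ge1$, and let $T$ be sufficiently large. Let $d\in[1,T]$, $\eta\in[0,1]$ and $\Lambda\ge1$, with $\beta=1$ or $\Lambda=1$. Then there are a context law and a finite class $\mathcal F$, with $N=2$, $K=1$ and Bernoulli rewards, such that:*

*(a) There is a $(dT^\varepsilon,\beta,\eta,\Lambda)$-learner whose training and prediction times are polynomial in $T$ and the length of its input.*

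*(b) Every bandit algorithm implemented by a randomized circuit of size at most $T^c$ has $\mathrm{Reg}(T)\ge T^{-\varepsilon}R$ for some $f\in\mathcal F$. The circuit may depend on the class, the context law and the learner.*

Replacing $d$ by $dT^\varepsilon$ multiplies (2) by at most $T^\varepsilon$. Theorems 2 and 3 therefore give the same exponents.

For $\beta=1$ the hard class has $\ln|\mathcal F|\le dT^\varepsilon$. FALCON with exhaustive least squares has regret $\tilde O(\sqrt{dT^{1+\varepsilon}})$ on it [SX22], so the loss beyond that rate is purely computational.

## 7. Conclusion

A parametric excess risk bound under the context distribution alone, in the form (1), yields regret $T^{5/8}$. Under the cryptographic assumption of Theorem 3, this exponent is optimal in the worst case, and reaching $\sqrt T$ requires tolerance to reweighting of order $\sqrt T$.

We have not proved a matching lower bound when $\beta<1$ and $\Lambda>1$, nor optimized the dependence on $N$ and $K$. The hard classes are artificial and their learners are improper. Proper learners or particular network classes may allow smaller regret.

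## Appendix

Put $\tau=R/T$ and $\theta=(d/R)^\beta$. The inequalities $R\ge R_0$, $R\ge R_1$ and $R\ge R_2$ are respectively equivalent to
$$
(d/T)^\beta\le\tau^2,\qquad (\theta/\Lambda)^3\Lambda^{1/\beta}\le\tau^5,\qquad \eta\theta/\Lambda\le\tau^2.
\tag{3}
$$
At least one is an equality. Since $\theta=(d/T)^\beta\tau^{-\beta}\le\tau^{2-\beta}$, we also have $1/R\le\theta\le\tau\le1$.

### Proof of Theorem 1

A record with context $x$ is kept with probability
$$v(x)=w(x)+(1-w(x))/\Lambda\in[1/\Lambda,1].$$
Kept contexts therefore have a law $Q\propto vP$ to which (1) applies. Among kept records, $\mathbb E[Z\mid X]=w/v$ and $\mathbb E[ZY\mid X]=fw/v$.

Every label has absolute value at most $1+(L-1)/4\le L$. Multiply (1) by $\int v\,dP\le1$. Conditionally on earlier batches, each call satisfies
$$
\mathbb E\|h-m\|_v^2\le(1+\eta)\|f-m\|_v^2+(d/n)^\beta.
\tag{4}
$$
Write $\rho=\|f-g_0\|^2/\Lambda+(d/n)^\beta$. Note that clipping never increases the pointwise distance to $f$.

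**The first call.** Here $f-m=(1-w/v)(f-g_0)$. Since $v(1-w/v)^2\le v-w\le1/\Lambda$, we have $\|f-m\|_v^2\le\|f-g_0\|^2/\Lambda$. Hence
$$
\mathbb E\|f-p_1\|_v^2\le2\|f-m\|_v^2+2\,\mathbb E\|h-m\|_v^2\le6\rho.
\tag{5}
$$

**The later calls.** At step $k$, put $\lambda=k/4$, $\gamma=2/(k+2)$, $e=f-p_k$ and $E_k=\mathbb E\|e\|_w^2$. The regression function is $m=p_1+\lambda we/v$. Expanding squares gives
$$
\|h-m\|_v^2-\|f-m\|_v^2=\|h-p_1\|_v^2-\|f-p_1\|_v^2+2\lambda\langle f-h,e\rangle_w.
$$
Because $w\le v$, $\eta\le1$ and $2\eta\lambda\le1$,
$$
\eta\|f-m\|_v^2\le2\|f-p_1\|_v^2+\lambda\|e\|_w^2.
$$
Combining these with (4) and (5), we obtain
$$
\mathbb E\big[2\lambda\langle f-h,e\rangle_w+\|h-p_1\|_v^2\big]\le19\rho+\lambda E_k.
\tag{6}
$$

Before clipping, the next error is $(1-\gamma)e+\gamma(f-h)$. We have $1-\gamma=2\gamma\lambda$ and $\|f-h\|_w^2\le2\|f-p_1\|_v^2+2\|h-p_1\|_v^2$. Therefore
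$$
\begin{aligned}
E_{k+1}&\le(1-\gamma)^2E_k+2\gamma^2\,\mathbb E\big[2\lambda\langle f-h,e\rangle_w+\|h-p_1\|_v^2+\|f-p_1\|_v^2\big]\\
&\le(1-\gamma)^2E_k+2\gamma^2(25\rho+\lambda E_k)\\
&=(1-\gamma)E_k+50\gamma^2\rho.
\end{aligned}
$$
We have $E_1\le6\rho$ and $(k+1)/(k+2)^2\le1/(k+3)$. Induction gives $E_k\le200\rho/(k+2)$. ∎

### Proof of Theorem 2

For the analysis, let every phase run to completion. Only phases $r\ge1$ with $M_{r-1}\le T$ can begin by round $T$.

**Step 1: estimation.** Phase 0 gives
$$
\mathbb E\|f-g_0\|^2\le(d/n_0)^\beta\le\min\{\theta,\ \tau^2T/n_0\}.
$$
Conditionally on earlier phases, the records of phase $r$ satisfy the hypotheses of Theorem 1 with $w_r(x)=\mathbb E[q_J\mid X_J=x]$. We claim that, whenever $M_r\le T$,
$$
\mathbb E\|f-g_r\|_{w_r}^2\le1600\,\tau^2T/M_r=1600K\mu_r^2/N.
\tag{7}
$$

If $M_r<n_1$, then $L_r=1$ and $\theta/\Lambda\le(d/M_r)^\beta$. Theorem 1 bounds the error by $400(d/M_r)^\beta\le400\tau^2T/M_r$.

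If $M_r\ge n_1$, then $n\ge n_1$, so $(d/n)^\beta\le\theta/\Lambda$. Theorem 1 bounds the error by
$$800\,(\theta/\Lambda)\max\{(n_1/M_r)^{1/3},\eta\}.$$
By (3), $(\theta/\Lambda)^3n_1\le2T\tau^6$ and $\eta\theta/\Lambda\le\tau^2$. This proves (7).

**Step 2: ranking.** Fix the contexts of one round. Let $S_g$ be the top-$K$ set for $g$, and define
$$
\Gamma_g(S)=g(S_g)-g(S),\qquad
u_g=\max_{|S|=K}\big\{|f(S)-g(S)|-\tfrac14\Gamma_f(S)\big\}\ge0.
$$
Applying the definition of $u_g$ to the pair $S,S_g$, and then to the pair $S,S_f$, gives
$$
\Gamma_g(S)\le\tfrac54\Gamma_f(S)+2u_g,\qquad
\Gamma_f(S)\le\tfrac43\big(\Gamma_g(S)+2u_g\big).
\tag{8}
$$

In phase $r$, we have $\sum_{j\in S}\Delta_j\le\Gamma_{g_{r-1}}(S)$. To see this, pair the arms of $S\setminus S_{g_{r-1}}$ with those of $S_{g_{r-1}}\setminus S$.

Put $e_j=f(X_j)-g_r(X_j)$. We have $|e_j|\le\mu_r/(8q_j)+2q_je_j^2/\mu_r$ and $\mu_r/q_j=\mu_r+\Delta_j$. Thus
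$$
|f(S)-g_r(S)|\le\tfrac18\big(K\mu_r+\Gamma_{g_{r-1}}(S)\big)+\frac2{\mu_r}\sum_{j=1}^Nq_je_j^2.
$$
The first inequality of (8) now gives
$$
u_{g_r}\le\tfrac14u_{g_{r-1}}+\tfrac18K\mu_r+\frac2{\mu_r}\sum_{j=1}^Nq_je_j^2.
$$

Let $U_r=\mathbb E u_{g_r}$, evaluated on fresh contexts. The last sum has mean $N\,\mathbb E\|f-g_r\|_{w_r}^2$. By (7),
$$U_r\le\tfrac14U_{r-1}+3201K\mu_r.$$
Cauchy–Schwarz gives $U_0\le(NK\,\mathbb E\|f-g_0\|^2)^{1/2}\le K\mu_0$. Since $\mu_{r-1}=\sqrt2\mu_r$, induction gives $U_r=O(K\mu_r)$ whenever $M_r\le T$.

**Step 3: summation.** The set shown in phase $r$ has $\mathbb E\Gamma_{g_{r-1}}(S_t)=\mathbb E[q_J\Delta_J]\le\mu_r$. By (8), its expected regret is $O(K\mu_r)$.

Whatever the past, a record is kept with probability at least $\max\{K/N,1/\Lambda\}$. Wald's identity, applied conditionally on earlier phases, bounds the regret of phase $r$ by a constant times
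$$
\min\{\Lambda,N/K\}\,M_rK\mu_r=\min\{\Lambda,N/K\}\sqrt{NK}\,R\sqrt{M_r/T}.
$$
Sum this geometric series over $M_r\le2T$, and add $Kn_0$ for phase 0. This proves the regret bound. The number of training calls is at most $1+\sum_rL_r=O((T/R)^{1/3}+\log T)$. ∎

If (1) is available only for $m\in\mathcal F$ and $Q=P$, one can rank by $g_0$ after phase 0. By (8), the regret is at most $Kn_0+\frac83T\sqrt{NK}(d/n_0)^{\beta/2}$. Optimizing $n_0$ gives the first row of the table.

### Two lemmas for Theorem 3

The first lemma is due to Forster and Warmuth [FoW02]. We include a proof with a sufficient constant.

**Lemma 1.** *Let $\mathcal V$ be a linear space of functions on a finite domain, given by $r$ spanning functions. From $n$ i.i.d. pairs with $|V|\le b$ and any context law $Q$, one can compute in polynomial time a predictor $h$ such that, in $L^2(Q)$,*
$$\mathbb E\|h-m\|^2\le\operatorname{dist}(m,\mathcal V)^2+4b^2r/(n+1).$$

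*Proof.* Add the query point as $X_{n+1}$. Let $\Pi$ be the orthogonal projector onto $\{(u(X_i))_{i\le n+1}:u\in\mathcal V\}$. Define
$$\hat V_i=(1-\Pi_{ii})\sum_{j\ne i}\Pi_{ij}V_j,$$
and predict $\hat V_{n+1}$. Then
$$
V_i-\hat V_i=(1-\Pi_{ii})(V-\Pi V)_i+\Pi_{ii}(2-\Pi_{ii})V_i.
$$
By convexity, its square is at most $(V-\Pi V)_i^2+4b^2\Pi_{ii}$. Sum over $i$, and use exchangeability and $\operatorname{tr}\Pi\le r$. The predictor's risk is at most $\inf_{u\in\mathcal V}\mathbb E(V-u(X))^2+4b^2r/(n+1)$. Subtracting the noise variance finishes the proof. ∎

**Lemma 2.** *Let $m,\phi$ be vectors in a Euclidean space, and let $\alpha,M\ge0$ and $\nu>0$. Suppose a random vector $\hat m$ satisfies*
$$
\mathbb E\langle\hat m,m\rangle=M^2,\qquad\mathbb E\|\hat m\|^2\le M^2+\nu,
$$
*and suppose $\langle m,\phi\rangle\le\alpha M$. Then*
$$
\mathbb E\operatorname{dist}(m,\mathbb R\hat m)^2\le\|m-\phi\|^2+2\max\{\alpha^2,(\alpha^4\nu)^{1/3}\}.
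$$

*Proof.* The multiple $\frac{M^2}{M^2+\nu}\hat m$ has expected squared error at most $\|m\|^2-M^4/(M^2+\nu)$. Also $\|m\|^2\le\|m-\phi\|^2+2\alpha M$.

If $M^2\ge\nu$, the excess is at most $2\alpha M-M^2/2\le2\alpha^2$. Otherwise it is at most $2\alpha M-M^4/(2\nu)\le\frac32(\alpha^4\nu)^{1/3}$. ∎

For $0<\eta\le1$, we also have the elementary bound
$$
\operatorname{dist}(m,\mathbb R\hat m)^2\le\|m\|^2\le(1+\eta)\|m-\phi\|^2+2\|\phi\|^2/\eta.
\tag{9}
$$

### Proof of Theorem 3

#### The construction

Set
$$
\kappa=\lceil T^{\varepsilon/4}\rceil,\qquad B=\lceil R\theta\rceil,\qquad D=\lceil\tau/\theta\rceil,\qquad A=\frac{\sqrt\theta}8,\qquad a=\frac{\tau}{256\kappa}.
$$
Then $B,D\le T$, and
$$
R\theta\le B\le2R\theta,\qquad R\tau\le BD\le4R\tau.
\tag{10}
$$

By [HILL99], our assumption gives polynomial-time generators of any polynomial stretch whose output no polynomial-size circuit distinguishes from uniform with non-negligible advantage. Since $T$ is polynomial in $\kappa$, we may truncate such a generator to a map $G:\{\pm1\}^\kappa\to\{\pm1\}^D$.

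There are $B$ blocks. Block $b$ has a set $H_b$ of $\kappa$ key cells and a set $I_b$ of $D$ table cells. Arm 1 always has the context $\star$. For arm 2, choose a uniform block, choose $H_b$ or $I_b$ with equal probability, and choose a uniform cell of that set.

For keys $\xi=(\xi_1,\dots,\xi_B)\in(\{\pm1\}^\kappa)^B$, define
$$
f_\xi=\begin{cases}
1/2&\text{at }\star,\\
1/4+A\xi_{b,i}&\text{at the $i$-th cell of }H_b,\\
1/2+aG(\xi_b)_j&\text{at the $j$-th cell of }I_b.
\end{cases}
$$
Let $\mathcal F=\{f_\xi\}$. Rewards are conditionally independent Bernoulli variables with these means.

Since $\beta=1$ or $\Lambda=1$, we have $\Lambda^{1/\beta}=\Lambda^\beta=\Lambda$. One of the following cases holds.

1. $R=R_1$. Then $\tau^5=(\theta/\Lambda)^3\Lambda$. Since $\theta\le\tau$, this implies $\tau\Lambda\le1$, and hence $\tau^2\le\theta/\Lambda$.
2. $R=R_2$. Then $\eta>0$ and $\tau^2=\eta\theta/\Lambda$.
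3. $R=R_0>R_1$. This is impossible when $\Lambda=1$, because $\beta\ge1/3$. So $\beta=1$, $\theta=\tau$ and $D=1$.

#### Part (a): the learner

Let $f_0$ equal $1/4$ on key cells and $1/2$ elsewhere. Subtract $f_0$ from the labels, and add it back to the final predictor. The centered labels are bounded by $2\sigma$. Let $m$ be their regression function.

Fix any comparator $\phi=f_\xi-f_0$. In this part, norms are in $L^2(Q)$, and a set subscript denotes restriction to that set.

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$, and put $s=16\sigma^2/n$. Since $n\ge dT^\varepsilon\sigma^2$, for large $T$ we have $4\sigma^2/n'\le s\le1$. The first two parts determine a space $\mathcal V$, and Lemma 1 is applied to the third. We will prove
$$
\mathbb E\|h-m\|^2\le(1+\eta)\|m-\phi\|^2+47\kappa(ds)^\beta.
\tag{11}
$$
This suffices, because $16(47\kappa)^{1/\beta}\le16(47\kappa)^3\le T^\varepsilon$ for large $T$.

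**First regime: $\beta=1$ or $Rs\le1$.** Let $\hat m(x)$ be the average label at $x$, or zero if $x$ is absent. Use the first part for key cells and the second part for table cells. Let $\hat\xi_b$ be the signs of $\hat m$ on $H_b$, with ties broken arbitrarily.

Let $\mathcal V$ be spanned by:

- the indicators of $\star$ and of all key cells;
- for each $b$, the two functions $\hat m_{I_b}$ and $G(\hat\xi_b)$, supported on $I_b$.

There are at most $4B\kappa$ spanning functions, so Lemma 1 contributes at most $16B\kappa s$.

We first record the moments of $\hat m$. Let $N_x$ count the occurrences of $x$, and put $\omega_x=\Pr(N_x\ge1)$. The binomial law gives
$$
1-\omega_x\le\frac1{1+n'Q(x)},\qquad
\mathbb E\frac{\mathbf 1\{N_x\ge1\}}{N_x}\le\mathbb E\frac2{N_x+1}\le\frac2{n'Q(x)}.
$$
For a set $I$ of cells, put $M^2=\sum_{x\in I}Q(x)\omega_xm(x)^2$. It follows that
$$
\mathbb E\langle\hat m,m\rangle_I=M^2,\qquad
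\mathbb E\|\hat m\|_I^2\le M^2+2|I|s,\qquad
\mathbb E\|\hat m-m\|_I^2\le3|I|s.
\tag{12}
$$

*The table without its key.* Put $\pi_b=Q(I_b)$ and $\tilde\pi_b=\pi_b+Ds$. In cases 1 and 2, we claim
$$
\mathbb E\operatorname{dist}(m_{I_b},\mathbb R\hat m_{I_b})^2
\le(1+\eta)\|m-\phi\|_{I_b}^2+\frac{\theta\pi_b}{128\kappa\Lambda}+\ell_b,
\tag{13}
$$
where $\ell_b=\theta Ds+\tilde\pi_b^{1-\beta}(ds/B)^\beta$. In case 2, this follows from (9), since $\|\phi\|_{I_b}^2=a^2\pi_b$.

In case 1, we have $\sum_{x\in I_b}Q(x)/\omega_x\le\pi_b+D/n'\le\tilde\pi_b$. Cauchy–Schwarz gives $\langle m,\phi\rangle_{I_b}\le a\sqrt{\tilde\pi_b}\,M$. So Lemma 2 applies with $\alpha^2=a^2\tilde\pi_b$ and $\nu=2Ds$.

Put $z=\Lambda Rs/(B\tilde\pi_b)$. The relations in case 1 and (10) give
$$
\alpha^2\le\frac{\theta\tilde\pi_b}{256\kappa\Lambda},\qquad
\alpha^4\nu\le\frac{8\tau^5Rs\,\tilde\pi_b^2}{(256\kappa)^4B}\le\Big(\frac{\theta\tilde\pi_b}{256\kappa\Lambda}\Big)^3z.
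$$
Now use $\max\{1,z^{1/3}\}\le1+z^\beta$ and $(\theta\tilde\pi_b/\Lambda)z^\beta=\tilde\pi_b^{1-\beta}(ds/B)^\beta$. This proves (13).

*Paying for a wrong key.* Each cell of $H_b$ has $Q$-mass at least $\pi_b/(\kappa\Lambda)$. If $\hat\xi_b\ne\xi_b$, then $|\hat m-\phi|\ge A$ at one of these cells. By (12),
$$
\Pr(\hat\xi_b\ne\xi_b)\,\frac{\theta\pi_b}{128\kappa\Lambda}
\le\tfrac12\mathbb E\|\hat m-\phi\|_{H_b}^2
\le\|m-\phi\|_{H_b}^2+3\kappa s.
\tag{14}
$$

The space $\mathcal V$ represents $m$ exactly at $\star$ and on the key cells. If $\hat\xi_b=\xi_b$, it also contains $\phi_{I_b}$. Otherwise we use (13), which is valid because $\hat m_{I_b}$ is independent of $\hat\xi_b$. Summing over blocks and applying (14) gives
$$
\mathbb E\operatorname{dist}(m,\mathcal V)^2\le(1+\eta)\|m-\phi\|^2+3B\kappa s+\sum_b\ell_b.
$$
This also holds in case 3, where $D=1$ and $\mathcal V$ contains every function.

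In the present regime, $\theta Rs\le\theta(Rs)^\beta=(ds)^\beta$. Hölder's inequality gives
$$\sum_b\tilde\pi_b^{1-\beta}B^{-\beta}\le(1+4Rs)^{1-\beta}\le5.$$
Hence $\sum_b\ell_b\le9(ds)^\beta$. The remaining terms total $19B\kappa s\le38\kappa(ds)^\beta$. This proves (11) in the first regime.

**Second regime: $\beta<1$ and $z=Rs>1$.** Here $\Lambda=1$, so $Q=P$ is known. From the first part, form
$$\hat m(x)=\frac1{n'P(x)}\sum_{i:X_i=x}V_i.$$
This estimator is unbiased, and $\mathbb E\|\hat m\|_I^2\le\|m\|_I^2+|I|s$ for every set $I$.

Let $\mathcal V$ be spanned by the indicator of $\star$, the restriction of $\hat m$ to all key cells, and its restriction to all table cells. We bound three contributions to the excess error.

- On the key cells, apply Lemma 2 with $\alpha^2=\theta$ and $\nu=2\kappa\theta z$. The excess is at most $3\kappa\theta z^{1/3}$.
- On the table cells, apply Lemma 2 with $\alpha=\tau$ and $\nu=4\tau z$ in case 1, and apply (9) in case 2. The excess is at most $4\theta z^{1/3}$.
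- Lemma 1 contributes at most $12s$.

Since $\theta z^{1/3}\le\theta z^\beta=(ds)^\beta$ and $s\le(ds)^\beta$, (11) follows.

In both regimes the learner only computes averages, evaluates $G$ and performs linear algebra. This proves (a).

#### Part (b): the bandit

Draw the keys uniformly and fix a block $b$. Let $n_b$ count the pulls of arm 2 on $H_b$. Let $W$ count the rounds on $I_b$ in which the worse arm is chosen. The block contributes at least $\mathbb En_b/8+a\,\mathbb EW$ to the regret.

Put $T_0=T/B\ge1$ and $\psi=\min\{W/(3T_0),1\}$. Consider three experiments, with expectations $\mathbb E_0,\mathbb E_1,\mathbb E_2$.

- Experiment 0 is the actual problem.
- Experiment 1 changes the means on $H_b$ to $1/4$.
- Experiment 2 also replaces $G(\xi_b)$ by independent uniform signs.

We use the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**Experiment 2.** Each table cell appears in expectation $T/(2BD)\le1/(2\tau^2)$ times. Flipping its sign changes the law of any initial history by KL divergence at most $32a^2/(2\tau^2)<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

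The algorithm therefore errs on that cell with probability at least $1/4$ at each appearance. Thus $\mathbb E_2W\ge T_0/8$.

The variable $W$ is at most the number of rounds on $I_b$, which is binomial with mean $T_0/2$. So $\mathbb E_2W^2\le3T_0^2/4$. Using $\min\{y,1\}\ge y-y^2/4$, we get
$$\mathbb E_2\psi\ge\tfrac1{24}-\tfrac1{48}=\tfrac1{48}.$$

**Experiment 1.** Here $\xi_b$ enters only through $G(\xi_b)$. Given a string of $D$ signs, a circuit can draw the other keys, simulate the bandit with that string on $I_b$, and accept with probability $\psi$. Its size is polynomial in $T$, hence in $\kappa$. The required probabilities can be sampled to negligible error.

Pseudorandomness gives $|\mathbb E_1\psi-\mathbb E_2\psi|\le1/200$ for large $T$. This holds uniformly over blocks and over bandit circuits of size $T^c$.

**Experiment 0.** By the chain rule, the KL divergence from the joint law of keys and history in experiment 0 to that in experiment 1 is at most
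$$\frac{A^2}{3/16}\,\mathbb E_0n_b=\frac\theta{12}\,\mathbb E_0n_b.$$
If $\mathbb E_0n_b\le1/(2000\theta)$, Pinsker's inequality bounds the total variation distance by $1/200$. Then $\mathbb E_0\psi\ge\frac1{48}-\frac1{100}\ge\frac1{100}$, so $\mathbb E_0W\ge3T_0/100$.

In either event, block $b$ contributes at least $\min\{1/(16000\theta),\,3aT/(100B)\}$. Summing over blocks and using (10), the average regret over keys is at least
$$
\min\Big\{\frac R{16000},\ \frac{3R}{25600\kappa}\Big\}\ge\frac{R}{16000\kappa}\ge T^{-\varepsilon}R
$$
for large $T$. Some fixed $f_\xi$ attains at least this average. ∎
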